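# On the Imitation of Depth: Regularization Attains Mirror Descent and Nothing More

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Cohen and Hazan (2018) showed that depth in a linear network acts as a preconditioner. They argued that no regularizer can have the same effect, since the resulting vector field is not a gradient. We determine which preconditioners a regularizer can imitate when it only has to approximate trajectories, and may spend a constant number of iterations on each step. If one regularizer must serve all convex losses and all initializations, these are exactly the preconditioners of mirror descent. For networks with one output, the case of the original impossibility theorem, an explicit radial regularizer therefore reproduces the optimization paths of any depth. With at least two inputs and two outputs, no regularizer does. The lower bound is topological, and places no restriction on the size or curvature of the regularizer, or on the learning rate.

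## 1 Introduction

What can a regularizer do to gradient descent? It adds a term that does not depend on the loss, whereas a preconditioner multiplies the gradient of the loss. One would not expect the first to substitute for the second.

This distinction is central to the work of Arora, Cohen and Hazan (2018), hereafter ACH. They found that overparameterizing a linear model by depth preconditions gradient descent. For a single output, they split the effect into an adaptive learning rate and a form of momentum. Their Theorem 2 states that, for one output and depth above two, the preconditioned field is not a gradient, provided the gradient of the loss is continuous near the origin and nonzero there. They concluded that regularization cannot deliver the acceleration that depth does.

The conclusion is stronger than the theorem. To deliver an acceleration, a method need only stay close to the accelerated trajectory, and it can afford two or ten iterations per step. A non-conservative field rules out neither possibility.

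We settle this stronger question for regularizers that are fixed before the loss is seen. Say that a regularizer imitates a preconditioner with *stride* $m$ if every $m$-th iterate of regularized gradient descent follows the preconditioned flow. We prove:

- With stride one, only constant multiples of the identity can be imitated.
- With stride two, mirror descent can be imitated.
- No larger stride gives anything more.

For deep linear networks this draws an exact boundary. With one output, a regularizer can supply the whole momentum effect, together with precisely the square root of the adaptive learning rate. Gradient descent then traces the paths of the deep network at a different pace. With several inputs and outputs, no position-dependent change of pace makes imitation possible.

Section 2 discusses earlier work, and Section 3 gives the single-output regularizer. Section 4 defines imitation. Section 5 presents the classification, which Section 6 applies to depth. Section 7 shows that the lower bound needs its quantifier over initializations, and Section 8 concludes.

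## 2 Related Work

The closest result is Theorem 2 of ACH, which Cohen and Razin (2024) restate in a remark for general output dimension. It allows the modified objective to depend on the loss, and it demands exact equality of vector fields. We fix the regularizer in advance and allow approximation. Neither impossibility statement formally implies the other. Our construction limits the interpretation of their theorem and does not contradict it.

The end-to-end dynamics of a linear network is a Riemannian gradient flow (Bah et al., 2022). Such a flow is a continuous form of mirror descent (Nemirovski and Yudin, 1983) when its metric is a Hessian; see Gunasekar et al. (2021). Azulay et al. (2021) observed that a change of time turns single-output two-layer dynamics into a mirror flow, and Kunin et al. (2024) developed this further. We use that observation and claim no novelty for the resulting potential.

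Amid and Warmuth (2020) and Li et al. (2022) realize mirror flows by *reparameterization*, and the latter identify commuting vector fields as the relevant condition. Here the parameterization is fixed, and commutation has to be derived from approximate tracking alone.

The difficulty is that a sequence of regularizers can oscillate ever faster and have no limit. Such oscillations are known to change the effective dynamics (Dondl et al., 2019; Kong and Tao, 2020), so one cannot pass to a limit and compare vector fields. We know of no earlier lower bound for imitation that covers them.

## 3 Warmup: A Radial Regularizer

For a balanced depth-$N$ network with one output and no weight decay, ACH derive the flow

$$\dot w=-\|w\|^{2-2/N}\big(I+(N-1)\hat w\hat w^\top\big)\nabla L(w),\qquad \hat w=w/\|w\|.\tag{1}$$

The scalar factor is their adaptive learning rate, and the matrix factor is their momentum.

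Fix $h,r>0$ and a small learning rate $\eta$. Define

$$R(w)=\frac{\|w\|^2}{2\eta}-\frac1{(N+1)h}\begin{cases}N\|w\|^{1+1/N},&\|w\|\ge r,\\ \|hw/\eta\|^{N+1},&\|w\|\le r/2,\end{cases}$$

with a smooth radial interpolation in between. Run gradient descent on $L+R$ from a point $u_0$ with $\|u_0\|>r$. The first iterate is

$$u_1=\tfrac{\eta}{h}\,v,\qquad v=\|u_0\|^{1/N-1}u_0-h\nabla L(u_0).$$

For small $\eta$ this lies in the inner ball, so

$$u_2=\|v\|^{N-1}v-\eta\nabla L(u_1).\tag{2}$$

Expanding in $h$ gives

$$u_2=u_0-h\|u_0\|^{1-1/N}\big(I+(N-1)\hat u_0\hat u_0^\top\big)\nabla L(u_0)+O(h^2+\eta).$$

The even iterates thus move in the direction prescribed by (1), whatever the loss.

Equation 2 does not require $h$ to be small, and the gain in iterations is real. Take a quadratic loss with a unit-norm minimizer $w^*$, curvature $1/N$ along $w^*$, and curvature $1$ in the orthogonal directions. The best contraction factor of plain gradient descent is $(N-1)/(N+1)$. With $h=1$, the map $u_0\mapsto\|v\|^{N-1}v$ has zero Jacobian at $w^*$, as does the end-to-end rule of ACH with unit learning rate. Near $w^*$, the even iterates converge quadratically until the error is $O(\eta)$.

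## 4 Preconditioners and Their Imitation

Let $\Omega\subset\mathbb R^D$ be open and connected, with $D\ge2$. A *preconditioner* is a smooth field $P$ of symmetric positive definite matrices on $\Omega$. We write $\varphi_L^t$ for the flow of

$$\dot w=-P(w)\nabla L(w).$$

A family of $C^2$ losses on $\mathbb R^D$ is *bounded* if its gradients and Hessians are uniformly bounded on each compact set. Examples are $\ell_p$ regression with fixed $p\ge2$ and logistic regression, over all datasets whose entries obey a given bound.

A *regularizer* is any $R\in C^1(\mathbb R^D)$. Regularized gradient descent is

$$u_{j+1}=u_j-\eta\nabla(L+R)(u_j).\tag{3}$$

**Definition.** $P$ is *attainable with stride $m$* if the following holds. For every bounded family $\mathcal L$ of convex losses, every compact $K\subset\Omega$, and all $T,\delta>0$, there exist a regularizer $R$, a learning rate $\eta>0$ and a time step $h\in(0,\delta]$ such that

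$$\|u_{mn}-\varphi_L^{nh}(u_0)\|\le\delta\tag{4}$$

whenever $L\in\mathcal L$, $nh\le T$, and the flow from $u_0$ stays in $K$ up to time $nh$.

The regularizer may depend on everything except the particular loss and initialization. Nothing is required of the skipped iterates.

For a linear network with $d$ inputs, $k$ outputs and depth $N$, we have $D=kd$. Theorem 1 of ACH states that, under balanced initialization and without weight decay, the end-to-end matrix follows the flow with preconditioner

$$P_N(W)[G]=\sum_{j=1}^N(WW^\top)^{\frac{j-1}N}\,G\,(W^\top W)^{\frac{N-j}N}.\tag{5}$$

This operator is smooth and positive definite on the set of full-rank matrices. For $k=1$ it gives (1).

## 5 Regularization Attains Exactly Mirror Descent

**Theorem 1.** *Let $P$ be a preconditioner on $\Omega$.*

*(a) $P$ is attainable with stride one if and only if $P\equiv cI$ for a constant $c>0$.*

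*(b) If $P^{-1}=\nabla^2\psi$ and $\nabla\psi$ is injective on $\Omega$, then $P$ is attainable with stride two.*

*(c) If $P$ is attainable with some stride, then $P^{-1}$ is locally a Hessian.*

*In particular, on a convex domain, $P$ is attainable with some stride if and only if $P^{-1}$ is a Hessian.*

The construction for (b) does not use convexity of the losses. The lower bounds do not use the fact that $\nabla R$ is a gradient, so they apply to any continuous term added to the update independently of the loss.

*Proof sketch (full details in Appendix A.1).* Part (b) generalizes Section 3: odd iterates hold a scaled copy of the dual variable.

For (c), we first locate the skipped iterates. Two iterates of the same block that lie at different places in $K$ can be steered independently by perturbing the loss. A single point of $\mathbb R^D$ would then have to determine both places, which the Borsuk–Ulam theorem forbids. Hence the iteration stays outside a fixed ball until it returns close to where it started.

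From position $u$ with gradient $q$, the return point is a function of the single vector $y=u-\eta\nabla R(u)-\eta q$. Between returns, $y$ changes by $-\eta q$ plus a drift. A drift of moderate size could be cancelled by a suitable convex loss, which would trap the iteration while the flow moves on. A fixed point theorem shows that the drift is small somewhere, so by connectedness it is small everywhere.

The position therefore depends only on the sum of the gradients received, and not on their order. This forces the columns of $P$ to commute as vector fields, which is the Hessian condition. ∎

## 6 Which Effects of Depth Can Be Attained

Multiplying $P_N$ by a positive function $\omega(W)$ changes the speed of the flow and leaves its paths intact. The next theorem treats all such changes at once.

**Theorem 2.** *Let $N\ge2$ and $kd\ge2$. Let $\Omega$ be a nonempty connected open set of full-rank $k\times d$ matrices, and let $\omega:\Omega\to(0,\infty)$ be smooth. Then $\omega P_N$ is attainable with some stride if and only if*

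$$\min\{k,d\}=1\quad\text{and}\quad\omega(W)=c\,\|W\|^{1/N-1}\ \text{ for a constant }c>0.$$

*In that case the smallest stride is two. In particular, $P_N$ itself is never attainable.*

*Proof.* Theorem 1 reduces the statement to a computation of Lie brackets, carried out in Appendix A.2. ∎

The exponent $1-1/N$ found in Section 3 is thus forced. Up to a constant, no other position-dependent learning rate can accompany the momentum of (1).

## 7 Random Initialization

Our definition asks for accuracy from every initialization in $K$. If an arbitrarily small probability of failure is allowed, the obstruction disappears.

**Claim 1.** *Let $P$ be any preconditioner, and let $\mathcal L,K,T,\delta$ be as in the definition. Let $\mathcal D$ be an atomless distribution on $K$. There exist a smooth $R$, a learning rate $\eta$ and $h\in(0,\delta]$ with the following property. For each $L\in\mathcal L$, with probability at least $1-\delta$ over $u_0\sim\mathcal D$, Equation 4 holds with $m=1$ for all $n$ covered by the definition.*

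*Proof.* The regularizer stores a rounded gradient in the low-order digits of the iterate, and the initialization selects the rounding grid. Keeping the state of an algorithm in the weights is in the spirit of Abbe and Sandon (2020). See Appendix A.3. ∎

## 8 Conclusion

A regularizer that serves all convex losses and all initializations can imitate mirror descent, and no other preconditioning. For linear networks, the paths of single-output models can be obtained through regularization, while those of matrix-valued models cannot be obtained at any position-dependent pace.

Our lower bound is qualitative. For each stride it gives a positive error that no regularizer can beat, but it does not estimate that error. How does the error depend on the stride, and can it vanish as the stride grows?

## Appendix A: Deferred Proofs

Write $\Psi(w)=w-\eta\nabla R(w)$, so that a step of (3) is $u\mapsto\Psi(u)-\eta\nabla L(u)$. Let $B_r$ be the open ball of radius $r$ about the origin.

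### A.1 Proof of Theorem 1

We use Brouwer's theorem, the Borsuk–Ulam theorem, and the following result.

**Horn's theorem (1970).** *Let $S_0\subset S_1\subset S_2\subset\mathbb R^D$ be nonempty convex sets, with $S_0,S_2$ compact and $S_1$ relatively open in $S_2$. Let $F:S_2\to\mathbb R^D$ be continuous. Suppose that for some $n\ge1$, $F^j(S_1)\subset S_2$ for $1\le j<n$, and $F^j(S_1)\subset S_0$ for $n\le j<2n$. Then $F$ has a fixed point in $S_0$.*

#### Sufficiency

If $P\equiv cI$, take $R=0$ and $\eta=ch$. This is Euler's method.

For (b), choose a compact neighborhood $K'\subset\Omega$ of $K$, and a point $o\notin K'$. The map $\nabla\psi$ is a diffeomorphism onto its image. Its inverse is $\nabla\psi^*$, where $\psi^*(\nabla\psi(w))=\langle\nabla\psi(w),w\rangle-\psi(w)$.

Set $\eta=h^2$. For small $h$, the compact set $K''=o+\frac\eta h\nabla\psi(K')$ is disjoint from $K'$. Using cutoffs, choose a smooth $R$ with

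$$R(w)=\frac{\|w-o\|^2}{2\eta}-\frac{\psi(w)}h\ \text{ near }K',\qquad R(w)=\frac{\|w\|^2}{2\eta}-\frac1h\psi^*\!\Big(\frac h\eta(w-o)\Big)\ \text{ near }K''.$$

Let $u_0$ lie in a fixed compact neighborhood of $K$ interior to $K'$. For small $h$,

$$u_1=o+\tfrac\eta h\big(\nabla\psi(u_0)-h\nabla L(u_0)\big)\in K'',$$

and therefore

$$u_2=\nabla\psi^*\big(\nabla\psi(u_0)-h\nabla L(u_0)\big)-\eta\nabla L(u_1)=u_0-hP(u_0)\nabla L(u_0)+O(h^2).$$

The error is uniform over $\mathcal L$. The discrete Gronwall inequality gives (4) with error $O(h)$.

#### Necessity

Assume $P$ is attainable with stride $m$, and fix $p\in\Omega$. Substituting $w=p+rx$ and dividing losses and regularizers by $r^2$ preserves (3), and replaces $P$ by $P(p+rx)$. Taking $r$ small, we may assume that $p=0$, that $\bar B_3\subset\Omega$, and that for some $\mu>0$,

$$P\succeq\mu I,\qquad\|DP\|<\mu/15\qquad\text{on }\bar B_3.\tag{6}$$

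Let $\mathcal F$ be the family of smooth convex losses with $\nabla^2L\preceq4I$ and $\nabla L(w)=w$ outside $B_3$. It is bounded, with $\|\nabla L\|\le15$ on $\bar B_3$. Its flows point inward on $\partial B_3$, so they preserve $B_3$ and $\bar B_3$. Let $\mathcal F^\circ\subset\mathcal F$ consist of the losses with $\frac12I\prec\nabla^2L\prec2I$.

Apply the definition with $\mathcal L=\mathcal F$, $K=\bar B_3$, $T=\max\{1,3/\mu\}$, and a sequence $\delta\to0$. We suppress the dependence of $\Psi,\eta,h$ on $\delta$. All $o(1)$ terms below are uniform. The symbol $\varepsilon$ denotes a positive $o(1)$ quantity, which we enlarge finitely many times.

We need two kinds of test losses. Let $\chi$ be smooth, equal to $1$ on $\bar B_1$, and supported in $B_2$. Let $\ell\in\mathcal F$ be radial, with $\nabla\ell=0$ on $\bar B_{1/2}$ and $\nabla\ell(w)=w$ outside $B_1$. Set

$$Q_z(w)=\tfrac12\|w\|^2-\chi(w)\langle z,w\rangle,\qquad L_q(w)=\ell(w)+\chi(w)\langle q,w\rangle.$$

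Fix $\rho\in(0,\frac14]$ such that $Q_z\in\mathcal F^\circ$ for $\|z\|\le2\rho$. Then $L_q\in\mathcal F$ for $\|q\|\le\rho$, because its Hessian is that of $\ell$ on $B_1$ and that of $Q_{-q}$ elsewhere. Outside $B_2$, a step on any test loss is given by the same map

$$f(w)=\Psi(w)-\eta w.$$

**Step 1: there is a common return time.** We show that for small $\delta$ there is $\tau\in\{1,\dots,m\}$ with the following property, where $\Xi=f^{\tau-1}$. Whenever $\|u\|,\|q\|\le\rho$, the point $y=\Psi(u)-\eta q$ satisfies

$$f^i(y)\notin B_2\ \ (0\le i\le\tau-2),\qquad\|\Xi(y)-u\|\le\varepsilon.\tag{7}$$

First consider the compact connected set

$$A=\{(u,q):\|u\|\le\rho,\ \rho/3\le\|q\|\le\rho\}.$$

For $(u,q)\in A$, let $u_j$ be the iterates from $u$ on the loss $Q_{u-q}$, whose gradient at $u$ is $q$. For each $1\le j<m$, either $\|u_j-u\|\le\varepsilon$ or $\|u_j\|\ge3-\varepsilon$. Otherwise a convergent subsequence would contradict Lemma 1 below.

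The two alternatives are closed and mutually exclusive. So for each $j$, one of them holds throughout $A$. For $j=m$ the first holds, by (4) and $h\le\delta$. Let $\tau$ be the least $j\ge1$ for which the first holds. This proves (7) on $A$.

Now let $\|q\|<\rho/3$. Take a segment in $\bar B_\rho$ of length $3\varepsilon$, from $u$ to a point $u''$. For $u'$ on it, put $q(u')=(\Psi(u')-y)/\eta$, so that $q(u)=q$.

If $\|q(u')\|=\rho/3$ somewhere on the segment, then $y$ arises from the pair $(u',q(u'))\in A$. In that case (7) holds with $4\varepsilon$ in place of $\varepsilon$.

Otherwise $\|q(u'')\|<\rho/3$. Choose $a$ with $\|a\|=2\rho/3$. The pairs $(u,q+a)$ and $(u'',q(u'')+a)$ both lie in $A$, and both produce the point $y-\eta a$. By (7) on $A$, $\|u-u''\|\le2\varepsilon$, a contradiction. This proves (7) in general.

**Step 2: the returns follow the flow.** Let $L$ be $Q_0$, or $L_q$ with $\|q\|\le\rho$. Then $\|\nabla L\|\le\rho$ on $\bar B_\rho$. By (7), $\tau$ iterations from $u\in\bar B_\rho$ lead to

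$$F_L(u)=\Xi\big(\Psi(u)-\eta\nabla L(u)\big),\qquad\|F_L(u)-u\|\le\varepsilon.$$

Start at $0$ with the loss $Q_0$. Up to index $m$, the iterates whose index is divisible by $\tau$ lie within $m\varepsilon$ of $0$, and the others lie outside $B_2$. Since $\|u_m\|\le\delta$, the ratio $\nu=m/\tau$ is an integer.

Equation 4 controls every $\nu$-th return, and the returns in between move by at most $m\varepsilon$. By induction over blocks of $\nu$ returns,

$$F_L^{\,j}(u)=\varphi_L^{jh/\nu}(u)+o(1)\tag{8}$$

as long as $jh/\nu\le T$ and the flow stays in $B_{3\rho/4}$.

**Step 3: the drift is small.** Define a connected set and a continuous function on it:

$$Y=\{\Psi(u)-\eta q:\|u\|\le\rho/2,\ \|q\|\le\rho\},\qquad e(y)=\frac{\Psi(\Xi(y))-y}{\eta}.$$

Suppose that $y\in Y$ and $\|e(y)\|\le\rho$. Put $u=\Xi(y)$ and $q=e(y)$. By (7), $\|u\|\le\rho$. Moreover $\Psi(u)-\eta q=y$, so $F_{L_q}(u)=u$.

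By (4), the flow of $L_q$ from $u$ then stays within $O(\delta)$ of $u$ up to time $1/2$. In particular it stays in $B_{1/2}$, where $\frac d{dt}\langle q,w\rangle\le-\mu\|q\|^2$. Hence $\|q\|=O(\delta)$. We have shown that at each point of $Y$,

$$\|e(y)\|=O(\delta)\quad\text{or}\quad\|e(y)\|>\rho.\tag{9}$$

The flow of $Q_0$ satisfies $\|\varphi^t_{Q_0}(u)\|\le\exp(-\mu t)\|u\|$. By (8), Horn's theorem applies to $F_{Q_0}$ with

$$S_0=\bar B_{\rho/4},\qquad S_1=B_{\rho/2},\qquad S_2=\bar B_\rho,\qquad n=\lceil\nu/(\mu h)\rceil.$$

It gives a fixed point $x\in\bar B_{\rho/4}$. The point $y=\Psi(x)-\eta x$ lies in $Y$ and has $\Xi(y)=x$, so $e(y)=x$. The first alternative of (9) holds at this point. By connectedness it holds on all of $Y$, so $\|e\|\le\varepsilon$ there.

**Step 4: the order of gradients does not matter.** Let $\Phi_a$ be the time-one map of $\dot w=-P(w)a$, and now set $n=\nu\lfloor1/h\rfloor$. Fix $\alpha\in(0,\rho/2]$ such that $2\alpha\|P\|\le\rho/10$ on $\bar B_3$.

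We claim that if $y\in Y$, $\|\Xi(y)\|\le\rho/4$ and $\|a\|\le\alpha$, then

$$y-n\eta a\in Y,\qquad\Xi(y-n\eta a)=\Phi_a(\Xi(y))+o(1).\tag{10}$$

For $\|q-a\|\le\varepsilon$, define $y_0=y$ and $y_{j+1}=\Psi(\Xi(y_j))-\eta q$. Then $\Xi(y_j)=F_{L_q}^{\,j}(\Xi(y))$. By (8), these points lie in $B_{\rho/2}$ for $j\le n$, so $y_0,\dots,y_n\in Y$. Since $y_{j+1}=y_j+\eta e(y_j)-\eta q$, we have

$$y_n=y-n\eta\big(q-\bar e(q)\big),\qquad\bar e(q)=\frac1n\sum_{j<n}e(y_j).$$

The function $\bar e$ is continuous and has norm at most $\varepsilon$. Brouwer's theorem gives $q$ with $q=a+\bar e(q)$. For this $q$ we have $y_n=y-n\eta a$ exactly, and (8) yields (10).

Start from $y=\Psi(0)$, for which $\Xi(y)=o(1)$. Apply (10) with $a$ and then $b$, and again with $b$ and then $a$. Both orders end at the same point $y-n\eta(a+b)$. Letting $\delta\to0$ gives

$$\Phi_b(\Phi_a(0))=\Phi_a(\Phi_b(0))\qquad\text{for }\|a\|,\|b\|\le\alpha.$$

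Replace $(a,b)$ by $(ta,tb)$ and compare terms of order $t^2$. The vector fields $X_a=Pa$ and $X_b=Pb$ satisfy $[X_a,X_b](0)=0$.

Since $p$ was arbitrary, the columns of $P$ commute throughout $\Omega$. They are linearly independent, so locally they are the coordinate fields of a chart $v(w)$, which means $Dv=P^{-1}$. This matrix is symmetric, so locally $v=\nabla\psi$. This proves (c).

If $m=1$, then $\Xi$ is the identity. For $\|u\|\le\rho/8$, apply (10) to $y=\Psi(u)=u+o(1)$. This gives $\Phi_a(u)=u-n\eta a+o(1)$. Hence $n\eta$ converges to a constant $c$, and $\Phi_a(u)=u-ca$. Differentiating at $a=0$ shows that $P=cI$ near $0$. Connectedness of $\Omega$ proves (a).

Finally, let $\Omega$ be convex. By the Poincaré lemma, applied twice, a local Hessian is a global one. Its potential is strictly convex, so its gradient is injective and (b) applies. ∎

The two lemmas below use the setting fixed before Step 1. A *configuration* consists of the following, along a subsequence of $\delta$:

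- losses $L_\delta\in\mathcal F$ that converge in $C^2(\bar B_3)$ to some $L\in\mathcal F^\circ$;
- consecutive iterates $u_0,\dots,u_{m-1}$ of (3) on $L_\delta$ that converge in $\mathbb R^D\cup\{\infty\}$ to points $x_0,\dots,x_{m-1}$.

**Lemma 1.** *In a configuration with $x_0\in B_3$ and $\nabla L(x_0)\ne0$, every $x_j$ that lies in $B_3$ equals $x_0$.*

*Proof.* Call a configuration *split* if it has two distinct points $x_a,x_b\in B_3$, neither of which is critical for $L$.

Suppose the lemma fails, and let $j$ be least with $x_j\in B_3\setminus\{x_0\}$. If $x_j$ is critical, add to all the losses a small bump, supported near $x_j$, that makes it noncritical. For small $\delta$ this leaves $u_0,\dots,u_j$ unchanged. After passing to a subsequence we have a split configuration. It therefore suffices to show that none exists.

Take a split configuration for which $I=\{i:x_i\in B_3\}$ has the largest possible size. Choose $s\in(0,1)$ so small that the arcs $\varphi_L^{[0,s]}(x_i)$, $i\in I$, are disjoint whenever their starting points differ.

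Choose closed balls $Z_a,Z_b\subset B_3$ centered at $\varphi_L^{s/2}(x_a)$ and $\varphi_L^{s/2}(x_b)$. Make each so small that it misses the endpoints of its own arc, and all arcs with a different starting point. Put $Z=Z_a\cup Z_b$.

Lemma 2 provides smooth perturbations $\phi_\theta$, linear in $\theta\in\mathbb R^{2D}$ and supported in $Z$, such that

$$\theta\mapsto\big(\varphi^s_{L+\phi_\theta}(x_a),\ \varphi^s_{L+\phi_\theta}(x_b)\big)\tag{11}$$

has an invertible, block-diagonal derivative at $0$. Restrict $\theta$ to a sphere about $0$ so small that:

- the map (11) is injective on it;
- $L+\phi_\theta\in\mathcal F^\circ$;
- $\varphi^s_{L+\phi_\theta}(x_i)\notin Z$ for every $i\in I$.

Let $u_j(\theta)$ be the iterates from $u_0$ on $L_\delta+\phi_\theta$. For small $\delta$ this loss belongs to $\mathcal F$. Also $u_0,\dots,u_{m-1}$ avoid $Z$, so they do not depend on $\theta$.

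Put $n=\lfloor s/h\rfloor$. The map $\theta\mapsto u_{mn}(\theta)$ is continuous, from a sphere of dimension $2D-1\ge D$ into $\mathbb R^D$. By the Borsuk–Ulam theorem there is $\theta_\delta$ with

$$u_{mn}(\theta_\delta)=u_{mn}(-\theta_\delta).$$

Pass to a subsequence along which $\theta_\delta\to\theta$ and both blocks $(u_{mn+i}(\pm\theta_\delta))_{0\le i<m}$ converge. For $i\in I$, apply (4) with initialization $u_i$. It shows that

$$u_{mn+i}(\pm\theta_\delta)\to\varphi^s_{L+\phi_{\pm\theta}}(x_i)\in B_3.$$

Flows keep distinct points distinct, and noncritical points noncritical. So both blocks are split configurations. By the maximality of $I$, their limits for $i\notin I$ lie outside $B_3$.

For small $\delta$, both blocks therefore avoid $Z$. They start at the same point, and their losses agree outside $Z$, so the blocks coincide. The map (11) then takes the same value at $\theta$ and $-\theta$, a contradiction. ∎

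**Lemma 2.** *Let $L\in\mathcal F^\circ$, $x\in B_3$ with $\nabla L(x)\ne0$, and $s>0$. Put $\gamma(t)=\varphi_L^t(x)$, and let $Z\subset B_3$ be a ball about $\gamma(s/2)$. Then the linear map*

$$\phi\mapsto\frac d{d\theta}\Big|_{\theta=0}\varphi^s_{L+\theta\phi}(x),$$

*defined on smooth functions supported in $Z$, is onto $\mathbb R^D$.*

*Proof.* The derivative equals $-\int_0^sJ(t)P\nabla\phi(\gamma(t))\,dt$, where $J(t)=D\varphi_L^{s-t}(\gamma(t))$. Suppose $\xi\ne0$ is orthogonal to the range, and set $\lambda(t)=J(t)^\top\xi\ne0$. Then

$$\int_0^s\langle P\lambda,\nabla\phi(\gamma)\rangle\,dt=0\qquad\text{for all }\phi.$$

The curve $\gamma$ is an embedded arc, since $\dot\gamma\ne0$ and $L$ strictly decreases along it. Near $\gamma(s/2)$, the values of $\phi$ on the arc and its normal derivatives can be prescribed independently. Varying the normal derivatives gives $P\lambda=c(t)\dot\gamma$ near $s/2$. Varying the values shows that $c$ is constant there, and $c\ne0$ because $\lambda\ne0$.

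Write $g=\nabla L(\gamma)$. Since $J(t)\dot\gamma(t)=\dot\gamma(s)$, the quantity $\langle\lambda,\dot\gamma\rangle=c\,g^\top Pg$ is constant near $s/2$. On the other hand, (6) gives

$$\frac d{dt}\,g^\top Pg=-2(Pg)^\top\nabla^2L\,(Pg)+g^\top DP[\dot\gamma]\,g\le-\|Pg\|\,\|g\|\,\big(\mu-15\|DP\|\big)<0.$$

This is a contradiction. ∎

### A.2 Proof of Theorem 2

By Step 4 above, the columns of an attainable preconditioner commute. We use the identity

$$[\omega X,\omega X']=\omega^2[X,X']+\omega(X\omega)X'-\omega(X'\omega)X.\tag{12}$$

**The case $\min\{k,d\}=1$.** Identify $W$ with a vector $w\ne0$, and let $\psi(w)=\frac N{N+1}\|w\|^{1+1/N}$. Its gradient $\|w\|^{1/N-1}w$ is injective, and

$$(\nabla^2\psi)^{-1}=\|w\|^{1-1/N}\big(I+(N-1)\hat w\hat w^\top\big)=\|w\|^{1/N-1}P_N.$$

By Theorem 1, every positive constant multiple of this field is attainable with stride two, and none with stride one.

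Now multiply the field by a positive smooth function $\kappa$. Its columns commute and are linearly independent. By (12), the new columns commute only if the derivative of $\kappa$ along every column vanishes. Hence $\kappa$ must be constant.

**The case $\min\{k,d\}\ge2$.** Write $X_G(W)=P_N(W)[G]$. If $\omega P_N$ is attainable, (12) shows that $[X_G,X_{G'}]$ lies in the span of $X_G$ and $X_{G'}$ for all $G,G'$. We show that this fails at every full-rank $W$.

Equation 5 is equivariant under orthogonal changes of basis on both sides. We may therefore take $W$ diagonal, with leading entries $\sigma_1,\sigma_2>0$. Let $E_{ij}$ be the matrix units.

On full-rank diagonal matrices, $X_{E_{11}}$ and $X_{E_{12}}$ are positive multiples of $E_{11}$ and $E_{12}$. So the derivative of $X_{E_{12}}$ along $X_{E_{11}}$ is a multiple of $E_{12}$. It remains to show that the derivative of $X_{E_{11}}$ along $E_{12}$ has a nonzero $(2,1)$ entry.

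For $W_t=W+tE_{12}$,

$$W_tW_t^\top=WW^\top+t\sigma_2(E_{12}+E_{21})+O(t^2),$$

and only the leading $2\times2$ block changes. Differentiating the matrix powers in (5) gives

$$\frac d{dt}\Big|_{t=0}\big[X_{E_{11}}(W_t)\big]_{21}=\sigma_2\sum_{j=2}^N\frac{\sigma_1^{2(j-1)/N}-\sigma_2^{2(j-1)/N}}{\sigma_1^2-\sigma_2^2}\;\sigma_1^{2(N-j)/N}>0.$$

When $\sigma_1=\sigma_2$, each quotient is read as a derivative and is again positive. ∎

### A.3 Proof of Claim 1

Let $K'\subset\Omega$ be a compact neighborhood of $K$. Let $G$ bound all the gradients within distance one of $K'$. For a small $h$, set $\alpha=h^2$ and take an $\alpha$-net $p_1,\dots,p_S$ of $K'$.

**Grids.** Choose an integer $M\ge2DS/\delta$, and put $\beta=\alpha/(3M)$. For $c=1,\dots,M$, grid $c$ divides gradient space into cubes, with walls at $\alpha(\mathbb Z+c/M)$ in each coordinate.

Call $c$ *bad* for $L$ if some coordinate of some $\nabla L(p_i)$ is within $\beta$ of a wall of grid $c$. Parallel walls of different grids are at least $3\beta$ apart. Each loss therefore has at most $DS$ bad grids.

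**The regularizer.** Choose distinct points $a_{ic},b_{ic}$ within $\alpha$ of $p_i$. Take them so close that, for every $L\in\mathcal L$, the gradient there is within $\beta/4$ of $\nabla L(p_i)$.

Since $\mathcal D$ is atomless and inner regular, there are disjoint compact sets $E_{ic}\subset K$ with three properties:

- $E_{ic}$ lies within $\alpha$ of $p_i$ and avoids all the points just chosen;
- for each $c$, the sets $E_{1c},\dots,E_{Sc}$ have total mass at most $1/M$;
- all the sets together have mass at least $1-\delta/2$.

Prescribe $\Psi$ to be constant on each of the following sets:

1. On $E_{ic}$, let $\Psi=a_{ic}$.
2. On the closed ball of radius $\eta G$ about $a_{ic}$, let $\Psi=b_{ic}$.
3. For each cube of grid $c$ that meets $\bar B_G$, let $g$ be its center, and let $C$ be the closed cube obtained by moving its walls inward by $\beta/2$. On $b_{ic}-\eta C$, let $\Psi=a_{i'c}$, where $p_{i'}$ is a net point nearest to $p_i-2hP(p_i)g$.

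For small $\eta$ these finitely many compact sets are disjoint. Near a set with prescribed value $z$, put $R(w)=\|w-z\|^2/(2\eta)$, and extend $R$ smoothly.

**The trajectory.** Fix $L$. With probability at least $1-\delta/2-DS/M\ge1-\delta$, the initialization lies in some $E_{ic}$ with $c$ not bad. Then $u_1$ lies in the ball about $a_{ic}$.

For small $\eta$, $\nabla L(u_1)$ is within $\beta/2$ of $\nabla L(p_i)$. So $u_2\in b_{ic}-\eta C$, where $C$ comes from the cube containing $\nabla L(p_i)$. Next $u_3$ lies in the ball about $a_{i'c}$, and the pattern repeats with the same $c$.

While the iterates remain near $K$, successive net points satisfy

$$p_{i'}=p_i-2hP(p_i)\nabla L(p_i)+O(h^2).$$

This is Euler's method with step $2h$, using two iterations per step. Gronwall's inequality gives $\|u_n-\varphi_L^{nh}(u_0)\|=O(h)$, uniformly in $L$, which also keeps the iterates near $K$. Taking $h$ small completes the proof. ∎
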